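# Local convergence of trust-region SQP with an augmented Lagrangian merit function: the Gomes–Maciel–Martínez conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gomes, Maciel and Martínez conjectured that their trust-region method does not suffer from the Maratos effect if the Lagrange multipliers are properly estimated. The conjecture is settled here for sequences that converge to a point with a unique multiplier at which a second-order sufficient condition holds. The subproblems are assumed to be solved exactly near this point, with Newton-like steps. Strict complementarity, second derivatives and a positive lower bound on the penalty parameter are not assumed.

Multiplier estimates that converge to the true multiplier, however slowly, give two-step Q-superlinear convergence. If their error is at most proportional to the primal error, the first trial step is eventually always accepted, and this accuracy requirement cannot be relaxed. For the multipliers of the quadratic subproblem the conjecture is false, even with smooth data and true Hessians. A convergent primal-dual sequence then has Q-order at least 3/2, and this exponent is sharp.

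**Key words:** Nonlinear programming, successive quadratic programming, trust regions, augmented Lagrangians, Maratos effect, semismoothness.

## 1 Introduction

The problem considered in this paper is

$$\text{Minimize } f(x)\ \text{ subject to }\ C(x)=0,\ \ x\in\Omega\equiv\{x \mid l\le x\le u\}, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ and $C:\mathbb R^n\to\mathbb R^m$ have locally Lipschitz first derivatives and $-\infty\le l_i<u_i\le\infty$. The Jacobian of $C$ is denoted $A(x)$, and

$$\ell(x,\lambda)=f(x)+C(x)^T\lambda,\qquad \varphi(x)=\tfrac12|C(x)|^2 .$$

Gomes, Maciel and Martínez [10], extending the theory of [3], introduced a trust-region successive quadratic programming (SQP) method for (1) with the merit function

$$\psi(x,\lambda,\theta)=\theta\ell(x,\lambda)+(1-\theta)\varphi(x). \tag{2}$$

Their global convergence theorem admits arbitrary bounded multiplier estimates and a nonmonotone penalty parameter $\theta$, which may tend to zero. In the last section of [10] they conjectured that, with proper multiplier estimates, the first radius tried at each iteration is accepted near a solution. They expected quadratic convergence with true Hessians and superlinear convergence with quasi-Newton matrices, and they also had in view problems without second derivatives.

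This paper determines which estimates are proper, and what happens with other convergent estimates. Suppose that $x_k\to x_*$, where $x_*$ has a unique multiplier $\lambda_*$ and satisfies a second-order sufficient condition. Suppose also that the subproblems are eventually solved exactly and that the first trial step is Newton-like (Assumptions B1–B4 below). The results are the following.

(i) If the multiplier estimates converge to $\lambda_*$, at any rate, then $x_k$ converges two-step Q-superlinearly, with a bounded number of trial points per iteration. This holds even if $\theta_k\to0$ (Theorem 5.6).

(ii) If, in addition, $|\lambda_k-\lambda_*|=O(|x_k-x_*|)$, the conjecture is true. A least-squares estimate has this accuracy. True Hessians, generalized Hessians of semismooth gradients, and matrices satisfying the Dennis–Moré condition are covered (Theorems 6.1 and 6.3).

(iii) The bound in (ii) cannot be replaced by $\rho(|x_k-x_*|)$ for any function $\rho$ with $\rho(t)/t\to\infty$ as $t\to0$ (Theorem 7.3).

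(iv) The code tested in [10] uses true Hessians and the multipliers of the quadratic subproblem. With these choices and Lipschitz second derivatives, a sequence $(x_k,\lambda_k)\to(x_*,\lambda_*)$ has Q-order at least $3/2$. On a $C^\infty$ problem, the order can be exactly $3/2$, with infinitely many rejections and without Q-superlinear convergence of $x_k$ (Theorems 6.4 and 7.2).

The closest earlier results are those of Powell and Yuan [14], El-Alem [6] and Dennis and Vicente [5]. They concern trust-region methods for twice differentiable, equality constrained problems with linearly independent constraint gradients. Their multiplier estimates are accurate enough to keep the classical penalty parameter bounded. Line searches on the augmented Lagrangian are studied in [8].

For SQP without globalization, Bonnans [2] proved fast convergence under uniqueness of the multiplier and second-order sufficiency. Semismooth versions are given in [12, 15]. Lemma 4.3 below is a variant of those results, combined with the expansion that Facchinei [7] used to exclude the Maratos effect for functions with semismooth gradients. The new part of the analysis is the control of rejected steps and of a vanishing penalty parameter. Primal Q-superlinear convergence was recently shown to fail for stabilized SQP [16]. There the cause is the local iteration, whereas in (iv) it is the acceptance test.

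The paper is organized as follows. Section 2 explains why good steps can be rejected, and Section 3 states the algorithm. The decrease of the model is estimated in Section 4. Result (i) is proved in Section 5, and specific multiplier estimates are treated in Section 6. Section 7 contains the counterexamples, and Section 8 some final remarks.

**Notation**

The Euclidean norm is denoted $|\cdot|$, and $\|\cdot\|$ is the arbitrary norm that defines the trust region. The normal cone to $\Omega$ at $y$ is $N_\Omega(y)$. The letter $c$ denotes a positive constant that may change from line to line. Neither $c$ nor the constants in $O(\cdot)$ depend on the iteration or on the radius. Statements about iteration $k$ are made for large $k$, and the index is often omitted. In particular, $C=C(x_k)$, $A=A(x_k)$ and $\varphi=\varphi(x_k)$.

## 2 Motivation

Given $x\in\Omega$, an estimate $\lambda$ and a symmetric matrix $H$, let

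$$Q(s)=\ell(x,\lambda)+\nabla\ell(x,\lambda)^Ts+\tfrac12s^THs,\qquad M(s)=\tfrac12|As+C|^2 .$$

The basic SQP subproblem is

$$\text{Minimize } Q(s)\ \text{ subject to }\ s\in S\equiv\{s\mid As+C=0,\ x+s\in\Omega\}. \tag{3}$$

For a radius $\delta$, the method first obtains a normal step $s_{nor}$ from

$$\text{Minimize } M(s)\ \text{ subject to }\ x+s\in\Omega,\ \ \|s\|\le0.8\delta, \tag{4}$$

and then the trial step $s$ from

$$\text{Minimize } Q(s)\ \text{ subject to }\ As=As_{nor},\ \ x+s\in\Omega,\ \ \|s\|\le\delta. \tag{5}$$

If $\lambda^+$ is the new multiplier estimate, the actual reduction is $Ared=\psi(x,\lambda,\theta)-\psi(x+s,\lambda^+,\theta)$. The predicted reduction is

$$Pred=\theta[Q(0)-Q(s)-(As+C)^T(\lambda^+-\lambda)]+(1-\theta)[M(0)-M(s)]. \tag{6}$$

Let $\lambda_*$ be the multiplier at the solution, and define

$$\ell_*(x)=\ell(x,\lambda_*),\quad \eta=\lambda-\lambda_*,\quad \eta^+=\lambda^+-\lambda_*,\quad D(s)=-\nabla\ell_*(x)^Ts-\tfrac12s^THs .$$

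For $s\in S$ we have $Q(0)-Q(s)=D(s)+\eta^TC$. Therefore,

$$Pred=\theta P+(1-\theta)\varphi,\qquad\text{where } P=D(s)+\eta^TC, \tag{7}$$

$$Pred-Ared=\theta\,[D(s)-\ell_*(x)+\ell_*(x+s)+(\eta^+)^TC(x+s)]+(1-\theta)\varphi(x+s). \tag{8}$$

These identities show two ways in which a good step can be rejected. First, $\eta^TC$ may cancel $D(s)$, so that $Pred$ is no larger than the error (8). Second, $\theta$ may be so small that the last term of (8) dominates. The two effects interact, because a rejection of the first kind can force a sharp decrease of $\theta$.

Two observations keep them under control. The term $\eta^TC$ does not depend on $\delta$, so the cancellation cannot persist while the radius is reduced. Moreover, when $\eta$ is small, cancellation requires $|C|$ to be much larger than the square of the primal error. This is only possible if the previous step was very successful.

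## 3 Description of the algorithm

The following is Algorithm 6.1 of [10]. The parameters $\delta_{min},L_1,L_2>0$ and $N\ge0$ are fixed.

**Algorithm 3.1**

Let $x_k\in\Omega$, $\|\lambda_k\|\le L_1$ and $\|H_k\|\le L_2$. Choose $\delta\ge\delta_{min}$, and set

$$\theta_k^{min}=\min\{1,\theta_0,\dots,\theta_{k-1}\},\qquad \theta'=\big(1+N/(k+1)^{1.1}\big)\,\theta_k^{min}.$$

**Step 1.** *Trial step.* Compute approximate solutions $s_{nor}$ of (4) and $s$ of (5).

**Step 2.** *Multipliers.* Choose $\lambda^+$ with $\|\lambda^+\|\le L_1$.

**Step 3.** *Penalty parameter.* Let $\theta^{sup}$ be the largest $\theta\in[0,1]$ for which

$$Pred\ge0.5\,[M(0)-M(s)]. \tag{9}$$

Set $\theta=\min\{\theta^{sup},\theta'\}$, and then $\theta'\leftarrow\theta$.

**Step 4.** *Acceptance.* If

$$Ared\ge0.1\,Pred, \tag{10}$$

set $x_{k+1}=x_k+s$, $\lambda_{k+1}=\lambda^+$, $\delta_k=\delta$ and $\theta_k=\theta$. Otherwise, replace $\delta$ by a number in $[0.1\delta,0.9\delta]$ and return to Step 1.

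**Remarks.** In [10], "approximate" refers to Cauchy-type decrease conditions, which exact solutions satisfy. Only two consequences of them are needed here. If $x$ is infeasible, then $M(s)<M(0)$. If $x$ is feasible, then $s_{nor}=0$ and $Q(s)\le Q(0)$, so $\theta^{sup}=1$. Hence every $\theta$ used by the algorithm is positive and satisfies (9).

The algorithm stops at stationary points, and only infinite sequences are considered below.

## 4 The model of the Lagrangian decreases

Unless otherwise stated, it is assumed that $x_k\to x_*$. We write $h=x_k-x_*$ and $e=e_k=|h|>0$. The results of this section concern one iteration at a time, so they also apply along subsequences that converge to $x_*$.

**B1. Uniqueness assumption.** *The point $x_*$ is stationary for (1), and its multiplier $\lambda_*$ is unique.*

This is the strict Mangasarian–Fromovitz condition [13], which is weaker than the regularity required in [10]. Let $A_*=A(x_*)$ and $\mu=\nabla\ell_*(x_*)$, so that $-\mu\in N_\Omega(x_*)$. For $y\in\Omega$, define

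$$p(y)=\mu^T(y-x_*)=\sum_i|\mu_i|\,|[y-x_*]_i|\ \ge 0 .$$

Let $T$ be the tangent cone to $\Omega$ at $x_*$, and set

$$T_0=\{w\in T\mid w_i=0\text{ if }\mu_i\ne0\},\qquad \mathcal K=\{w\in T_0\mid A_*w=0\}.$$

If $y\in\Omega$ is near $x_*$, then $N_\Omega(y)\subset N_\Omega(x_*)$, and $y+w\in\Omega$ for all small $w\in T$.

**B2. Second-order assumption.** *If $y_j\in\Omega\setminus\{x_*\}$, $y_j\to x_*$ and $(y_j-x_*)/|y_j-x_*|$ converges to a vector of $\mathcal K$, then*

$$\liminf_{j\to\infty}\ (\nabla\ell_*(y_j)-\mu)^T(y_j-x_*)/|y_j-x_*|^2>0 .$$

For $C^2$ problems, B2 is the usual requirement that $\nabla^2\ell_*(x_*)$ be positive on the critical cone $\mathcal K$.

**Lemma 4.1.** *Assume B1, and let $x\in\Omega$ be near $x_*$.*

*(a) For each $b\in\mathbb R^m$ there exists $w\in T_0$ with $Aw=b$ and $|w|\le O(|b|)$.*

*(b) For each $\xi\in\mathbb R^m$, $|\xi|\le O\big(\mathrm{dist}(-\mu-A^T\xi,N_\Omega(x_*))\big)$.*

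*(c) If B2 also holds, then*

$$(\nabla\ell_*(x)-\mu)^Th\ge ce^2-O(|C|^2+p(x)^2), \tag{11}$$

$$\ell_*(x)-\ell_*(x_*)\ge p(x)/2+ce^2-O(|C|^2). \tag{12}$$

*Proof.* If the convex cone $A_*T_0$ were not $\mathbb R^m$, some $\xi\ne0$ would satisfy $\xi^TA_*w\ge0$ on $T_0$. Checking signs coordinate by coordinate, $\lambda_*+t\xi$ would be a multiplier for small $t>0$, contradicting B1. So there are $2m$ vectors of $T_0$ that $A_*$ maps to the coordinate vectors and their negatives. For $x$ near $x_*$, the convex hull of their images under $A$ contains a fixed ball centered at $0$. This proves (a).

By B1, the polyhedron $\{\xi\mid-\mu-A_*^T\xi\in N_\Omega(x_*)\}$ equals $\{0\}$. Hoffman's theorem [11] bounds the distance to a nonempty polyhedron by a multiple of the violation of its constraints. This gives (b) with $A_*$ in place of $A$. Replacing $A_*$ by $A$ adds a term $O(e|\xi|)$, which is absorbed by the left-hand side.

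For (c), there exist $c,K>0$ such that, near $x_*$ in $\Omega$,

$$(\nabla\ell_*(x)-\mu)^Th+K(|A_*h|^2+p(x)^2)\ge ce^2 .$$

Otherwise this would fail with $c=1/j$ and $K=j$ at points $y_j\to x_*$. Since the first term is at least $-O(e^2)$, every limiting direction of these points would lie in $\mathcal K$, contradicting B2. As $|A_*h|\le|C|+O(e^2)$, (11) follows. Integrating the displayed inequality along $[x_*,x]$, and using $p(x)\to0$, we obtain (12). □

Cauchy steps alone do not give fast convergence, so the subproblems must be solved accurately near $x_*$. The first trial step of iteration $k$ is denoted $d=d_k$.

**B3. First algorithmic assumption.** *For large $k$, $s_{nor}$ solves (4) and $d_k$ is a Kuhn–Tucker point of (3). Moreover, $d_k\to0$. Whenever $As_{nor}+C=0$, the trial step is $d_k$ if $\delta\ge\|d_k\|$, and it is a global solution of (5) otherwise.*

**Remark.** Under B1, Assumption B3 holds if (4) and (5) are solved exactly and $H_k$ is uniformly positive definite on the null space of $A(x_k)$. In fact, Lemma 4.1(a) gives $s'=-h+w\in S$ with $w\in T_0$ and $|w|=O(e^2)$. If $\bar d$ solves (3), then $\mu^T(s'-\bar d)\le0$, and so

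$$c|s'-\bar d|^2\le(\nabla\ell_*(x)+Hs')^T(s'-\bar d)\le O(e)\,|s'-\bar d| .$$

Thus $|\bar d|=O(e)$ and $d_k=\bar d$.

The Kuhn–Tucker conditions of (3), with multiplier $\lambda_*+\xi$, read

$$-(\nabla\ell_*(x)+Hd+A^T\xi)\in N_\Omega(x+d). \tag{13}$$

**Lemma 4.2.** *Under B1 and B3, $|\xi|\le O(|\nabla\ell_*(x)+Hd-\mu|)$ and $p(x+d)=0$.*

*Proof.* The bound follows from (13) and Lemma 4.1(b). Hence the vector in (13) tends to $-\mu$. So every variable with $\mu_i\neq0$ is at its bound at $x+d$. □

The next assumption says that $d_k$ is a fast step along which the model is not too optimistic.

**B4. Second algorithmic assumption.** *There exist $\varepsilon_k\to0$ such that*

$$|x_k+d_k-x_*|\le\varepsilon_ke_k,\qquad \ell_*(x_k)-\ell_*(x_k+d_k)\ge D(d_k)-\varepsilon_ke_k^2 . \tag{14}$$

Lemma 4.3 verifies B4 for Newton and quasi-Newton steps. Let $\partial^2\ell_*(x)$ be the set of limits of $\nabla^2\ell_*(y)$ as $y\to x$ through points where $\nabla\ell_*$ is differentiable. The gradient $\nabla\ell_*$ is *semismooth* at $x_*$ if it is directionally differentiable there and

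$$|\nabla\ell_*(x_*+h)-\mu-Wh|=o(|h|)\quad\text{uniformly for }W\in\partial^2\ell_*(x_*+h).$$

Every $C^2$ problem has this property.

**Lemma 4.3.** *Assume B1 and B3. Suppose that $\nabla\ell_*$ is semismooth at $x_*$, that*

$$w^TWw>0\quad\text{for all }W\in\partial^2\ell_*(x_*),\ \ w\in\mathcal K\setminus\{0\}, \tag{15}$$

*and that the Dennis–Moré condition [4] holds in the form*

$$|(H_k-W_k)d_k|=o(|d_k|)\quad\text{for some }W_k\in\partial^2\ell_*(x_k). \tag{16}$$

*Then B2 and B4 hold. If, in addition, $f$ and $C$ have Lipschitz second derivatives, $H_k=\nabla^2\ell(x_k,\lambda_k)$ and $\lambda_k\to\lambda_*$, then one can take $\varepsilon_k=O(e_k+|\eta_k|)$, and $|\xi|=O(e_k(e_k+|\eta_k|))$.*

*Proof.* The mapping $\partial^2\ell_*$ is locally bounded and has a closed graph. So (15) holds uniformly near $x_*$, and B2 follows from semismoothness.

Since $\nabla\ell_*$ is Lipschitz, its positively homogeneous directional derivative $G$ at $x_*$ satisfies $\nabla\ell_*(x)-\mu=G(h)+o(e)$. By integration, $\ell_*(x)-\ell_*(x_*)-p(x)=\frac12h^TG(h)+o(e^2)$. Hence there are numbers $\zeta=\zeta_k\to0$, with $\zeta\ge e$, such that

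$$\begin{gathered}|\nabla\ell_*(x)-\mu-Wh|\le\zeta e,\qquad |(H-W)d|\le\zeta|d|,\\ |\ell_*(x)-\ell_*(x_*)-p(x)-\tfrac12h^TWh|\le\zeta e^2 .\end{gathered} \tag{17}$$

Under the additional hypotheses, $\zeta=O(e+|\eta|)$.

Let $r=h+d$ and $z=\nabla\ell_*(x)+Hd-\mu-Wr$. Then $|z|\le\zeta(2e+|r|)$. By Lemma 4.2, $r\in T_0$ and $|\xi|\le O(|r|+\zeta e)$. Also, $|Ar|=|Ah-C|=O(e^2)$. Lemma 4.1(a), applied at $x_*$, gives $w$ with $r+w\in\mathcal K$ and $|w|\le O(e^2+e|r|)$. Therefore,

$$r^TWr\ge c|r|^2-O(e^4).$$

On the other hand, multiplying (13) by $x_*-(x+d)=-r$ gives

$$r^TWr\le|z||r|+O(|\xi|e^2).$$

Together these yield $|r|^2\le O(\zeta e|r|+\zeta^2e^2)$. So $|r|$ and $|\xi|$ are $O(\zeta e)$.

Finally, (17) and $\mu^Tr=0$ give

$$D(d)=p(x)+\tfrac12h^TWh+O(\zeta e^2)=\ell_*(x)-\ell_*(x_*)+O(\zeta e^2),$$

while $|\ell_*(x+d)-\ell_*(x_*)|=O(|r|^2)$. Thus (14) holds with $\varepsilon=O(\zeta)$. □

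The following lemma shows that the model decrease is large and that it varies substantially with the radius. The trial step for the radius $\delta$ is denoted $s(\delta)$.

**Lemma 4.4.** *Assume B1–B4. Then*

$$D(d)\ge p(x)/2+ce^2-O(|C|^2). \tag{18}$$

*Moreover, there exist $\beta,c_1>0$ with the following properties. Call a radius **wide** if $\delta\ge\beta|C|$. For every wide radius, $s(\delta)\in S$ and*

$$D(s(\delta))\ge ce\min\{\delta,e\}-O(|C|^2). \tag{19}$$

*If $\delta'$ is wide and $2\delta'\le\delta\le c_1e$, then*

$$D(s(\delta))-D(s(\delta'))\ge ce\delta. \tag{20}$$

*Proof.* By Lemma 4.2 and B4, $|\ell_*(x+d)-\ell_*(x_*)|=o(e^2)$. So (18) follows from (12) and (14).

Let $V(\delta)=\max\{D(s)\mid s\in S,\ \|s\|\le\delta\}$. Since $|d|/e\to1$, we can take $c_1$ so that $c_1e<\|d\|$. Suppose that $\delta\le c_1e$, $s'\in S$ and $\|s'\|\le\delta/2$. With $t=\delta/(2\|d\|)$, the point $s'+t(d-s')$ belongs to $S$ and has norm at most $\delta$. Hence

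$$V(\delta)-D(s')\ge t\,\nabla\ell_*(x)^T(s'-d)-O(\delta^2).$$

Put $p'=p(x+s')$. Then $\mu^T(s'-d)=p'$, $p(x)\le p'+O(\delta)$ and $|C|=|As'|=O(\delta)$. By (11) and (14),

$$\nabla\ell_*(x)^T(s'-d)\ \ge\ p'+ce^2-O(p'^2+e\delta)-o(e^2)\ \ge\ \tfrac c2e^2-O(e\delta).$$

So, after reducing $c_1$,

$$V(\delta)\ge D(s')+ce\delta. \tag{21}$$

By Lemma 4.1(a), there exists $w\in S\cap T_0$ with $|w|=O(|C|)$. Since $\mu^Tw=0$, we have $D(w)\ge-O(e|C|)$. If $\beta$ is large, every wide radius satisfies $\|w\|\le\delta/2$, so that $As_{nor}+C=0$ and $s(\delta)\in S$. Increasing $\beta$ if necessary, (21) with $s'=w$ gives $V(\delta)\ge ce\delta$ for all wide $\delta\le c_1e$.

Now let $\delta>c_1e$ be wide. If $c_1e$ is wide, then $V(\delta)\ge V(c_1e)\ge ce^2$. If it is not, then $e=O(|C|)$ and $V(\delta)\ge D(w)\ge e^2-O(|C|^2)$. By B3, these bounds prove (19) for $\delta<\|d\|$, and (18) proves it for $\delta\ge\|d\|$. Finally, (20) is (21) with $s'=s(\delta')$. □

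The first radius is wide for large $k$, and a radius that is not wide is $O(e)$. So, by B3, there exists $\Gamma\ge1$ such that

$$|s(\delta)|\le O(\min\{\delta,e\})\quad\text{for every trial step},\qquad e_{k+1}\le\Gamma e_k . \tag{22}$$

## 5 Convergent multipliers give two-step superlinear convergence

Let $\hat\lambda_k$ be the estimate $\lambda^+$ that accompanies the first trial step, and let $\hat\eta_k=\hat\lambda_k-\lambda_*$.

**B5. Consistency assumption.** *Both $\lambda_k$ and $\hat\lambda_k$ converge to $\lambda_*$.*

Assumptions B1–B5 are in force throughout this section. The first lemma shows that a rejection forces both terms of (7) to be small.

**Lemma 5.1.** *If a wide radius $\delta$ is rejected with penalty parameter $\theta$, then*

$$\theta|P|+\varphi\le O(\theta\delta^2+\delta^4). \tag{23}$$

*If it is the first radius of the iteration, then also*

$$\theta|P|+\varphi\le O\big(\theta(\varepsilon+|\hat\eta|)e^2+e^4\big). \tag{24}$$

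*Proof.* By (9), $\varphi\le2Pred$. By (7), $\theta|P|\le Pred+\varphi\le3Pred$. Rejection means that $0.9Pred<Pred-Ared$. Therefore $\theta|P|+\varphi\le6(Pred-Ared)$.

Since $s\in S$, we have $|C(x+s)|=O(|s|^2)$. So (23) follows from (8) and the boundedness of $H$ and $\lambda^+$. Inequality (24) follows from (8) and (14). □

The cancellation in $P$ cannot occur for two small radii of different size. This gives a lower bound for the accepted radius.

**Lemma 5.2.** *For large $k$, all radii tried at iteration $k$ are wide, and*

$$\delta_k\ge c\min\{e_k,(\theta_ke_k)^{1/3}\}. \tag{25}$$

*Proof.* We first show that every rejected wide radius $\delta'$ satisfies a bound of the form (25). We may assume that $20\delta'\le c_1e<\delta_{min}$. Let $\delta$ be the last radius tried for which $\delta\ge2\delta'$. Then $\delta<20\delta'$. Both radii are wide, and both are rejected with penalty parameters not smaller than $\theta_k$. The two values of $P$ contain the same term $\eta^TC$. So, by (20) and (23),

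$$ce\delta\le P(\delta)-P(\delta')\le O(\delta^2+\delta^4/\theta_k),$$

which gives the claimed bound.

Suppose now that, at infinitely many iterations, a radius that is not wide is tried. At such an iteration the last wide radius $\delta'$ is rejected, and $\delta'<10\beta|C|$. By (23), $|C|^2\le O(\theta|C|^2+|C|^4)$, so the corresponding $\theta$ is at least $c$. Since $\theta\le(1+N)\theta_k^{min}$ and $\theta_k^{min}$ is nonincreasing, it follows that $\inf_k\theta_k>0$.

The bound for $\delta'$ now gives $|C|\ge ce$ at these iterations. But their first radius was rejected, so $|C|=o(e)$ by (24). This contradiction proves the first assertion. Finally, $\delta_k$ is either the first radius or at least one tenth of a rejected one, so (25) holds. □

Iteration $k$ will be called a *record* if $\theta_k<\theta_k^{min}$. Define

$$\sigma_k=e_k^2/\theta_{k+1}^{min}.$$

The last term of (8) is negligible when $\sigma_k$ is small. The next lemma shows that this is the case at records, however much $\theta$ is decreased there.

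**Lemma 5.3.** *If $k$ is a large record, then*

$$\sigma_k=e_k^2/\theta_k\le O(e_k^2+|\eta_k|^2). \tag{26}$$

*Proof.* At a record, $\theta_k=\theta^{sup}<1$ for some trial radius $\delta\ge\delta_k$. Hence $\varphi>0$ and (9) is an equality for that trial. By (7), $1/\theta_k=2-2P/\varphi$.

Let $a=ce\min\{\delta_k,e\}$, with $c$ as in (19). Then

$$-P\le|\eta||C|-a+O(|C|^2)\le\frac{|\eta|^2|C|^2}{4a}+O(|C|^2).$$

Thus $1/\theta_k\le O(1+|\eta|^2/a)$. By (25), $e^2/a\le O(1+\sigma_k^{1/3})\le O(1+\sigma_k)$. Consequently,

$$\sigma_k\le O\big(e^2+|\eta|^2(1+\sigma_k)\big).$$

Since $\eta\to0$, (26) follows. □

Next, it is shown that a rejection can only come after a very successful step.

**Lemma 5.4.** *There exists $\bar\sigma>0$ with the following property. If $k$ is large, $\sigma_k\le\bar\sigma$ and the first radius is rejected, then*

$$|C|^2\le O\big((\varepsilon+|\hat\eta|+\sigma_k)e^2\big),\qquad p(x)+e^2\le O(|\eta||C|). \tag{27}$$

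*Moreover, for every large $k$ with $\sigma_k\le\bar\sigma$,*

$$e_{k+1}\le O(\varepsilon_k+|\eta_k|^{1/2})\,e_{k-1}. \tag{28}$$

*Proof.* Dividing (24) by $\theta\in[\theta_{k+1}^{min},1]$, we obtain

$$|P|+\varphi\le O\big((\varepsilon+|\hat\eta|+\sigma_k)e^2\big).$$

By (18), $p(x)/2+ce^2\le|P|+|\eta||C|+O(\varphi)$. For small $\bar\sigma$, these inequalities give (27).

By Lemma 5.2, the step accepted at iteration $k-1$ satisfies the linearized constraints. So $|C(x_k)|=O(e_{k-1}^2)$ by (22). If the first radius is rejected at iteration $k$, then (27) gives

$$e_{k+1}\le\Gamma e_k\le O(|\eta_k|^{1/2})\,e_{k-1}.$$

If it is accepted, then $e_{k+1}\le\varepsilon_ke_k\le\Gamma\varepsilon_ke_{k-1}$. □

It remains to remove the hypothesis on $\sigma_k$.

**Lemma 5.5.** *The sequence $\sigma_k$ tends to zero. If $i<i'$ are large consecutive records, then*

$$e_k\le\Gamma e_i\quad\text{for } i\le k\le i'. \tag{29}$$

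*Proof.* If there are finitely many records, $\theta_k^{min}$ is eventually a positive constant, and $\sigma_k\to0$. Otherwise, $\sigma_i\to0$ along the records, by Lemma 5.3. Take $i$ so large that $\Gamma^2\sigma_i\le\bar\sigma$ and that the factor in (28) is at most $1$ from $i$ on.

By (22), (29) holds for $k=i$ and $k=i+1$. Suppose that it holds up to some $k$ with $i<k<i'$. Since $\theta_{k+1}^{min}=\theta_i$, we have $\sigma_k\le\Gamma^2\sigma_i\le\bar\sigma$. So (28) gives $e_{k+1}\le e_{k-1}\le\Gamma e_i$. This proves (29) by induction. It also shows that $\sigma_k\le\Gamma^2\sigma_i$ for $i\le k<i'$, whence $\sigma_k\to0$. □

**Theorem 5.6.** *Let Algorithm 3.1 generate a sequence $x_k\to x_*$, and assume B1–B5. Then:*

*(a) $|x_{k+1}-x_*|=o(|x_{k-1}-x_*|)$.*

*(b) The number of different trial points per iteration is bounded.*

*(c) If the first radius is rejected infinitely often, then $|x_k-x_*|=o(|\lambda_k-\lambda_*|)$ along those iterations.*

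*Proof.* By Lemma 5.5, Lemma 5.4 applies for all large $k$, so (a) follows from (28).

For large $k$ we have $\theta_k\ge e_k^2$, and (25) gives $\delta_k\ge ce_k$. All radii tried that are not smaller than $\|d_k\|=O(e_k)$ produce the same point. Each rejection multiplies the radius by at most $0.9$, so (b) follows.

At a rejection, (27) gives $|C|=o(e)$ and then $e^2=o(|\eta|e)$. This proves (c). □

## 6 Accurate multipliers remove the Maratos effect

Theorem 5.6(c) identifies the accuracy that the conjecture needs.

**Theorem 6.1.** *Under the hypotheses of Theorem 5.6, suppose that*

$$|\lambda_k-\lambda_*|\le O(|x_k-x_*|). \tag{30}$$

*Then the first radius is accepted for all large $k$, $\{\theta_k\}$ is bounded away from zero, and $x_k\to x_*$ Q-superlinearly.*

*Proof.* Infinitely many rejections would contradict Theorem 5.6(c). So $e_{k+1}\le\varepsilon_ke_k$ for large $k$. By (26) and (30), $1/\theta_k$ is bounded along the records, and hence along the whole sequence. □

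Condition (30) can be met without knowing the active bounds, by a sign-constrained version of the multiplier function of Glad and Polak [9]. For $y\in\Omega$, let $\Lambda(y)$ be the $\lambda$-component of any solution of the least-squares problem

$$\min_{\lambda,\ \alpha\ge0,\ \gamma\ge0}\ |\nabla\ell(y,\lambda)-\alpha+\gamma|^2+\sum_i\big[\alpha_i^2(y_i-l_i)^2+\gamma_i^2(u_i-y_i)^2\big]. \tag{31}$$

Variables associated with infinite bounds are omitted.

**Lemma 6.2.** *Under B1, $|\Lambda(y)-\lambda_*|\le O(|y-x_*|)$ for $y\in\Omega$ near $x_*$.*

*Proof.* The multipliers of $x_*$ give the value $O(|y-x_*|^2)$ in (31). So, at a solution, the first residual is $O(|y-x_*|)$. The same holds for the $\alpha_i$ and $\gamma_i$ whose bounds are inactive at $x_*$. Thus the distance from $-\nabla\ell(y,\Lambda(y))$ to $N_\Omega(x_*)$ is $O(|y-x_*|)$, and Lemma 4.1(b) applies. □

In formula (94) of [10], $H_k$ is a *generalized Hessian*. It is the Hessian of $\ell(\cdot,\lambda_k)$ formed with limits of $\nabla^2f$ and $\nabla^2C_i$ along a common sequence tending to $x_k$. The next theorem is the conjectured result.

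**Theorem 6.3.** *Let Algorithm 3.1 generate a sequence $x_k\to x_*$. Assume B1, B3, (15), $\|\lambda_*\|<L_1$ and semismoothness of $\nabla\ell_*$ at $x_*$. Let $\lambda^+=\Lambda(x+s)$ whenever this vector is admissible at Step 2. Suppose that $H_k$ is a generalized Hessian, or that it satisfies (16). Then:*

*(a) The first radius is eventually always accepted, $\inf_k\theta_k>0$, and the convergence is Q-superlinear.*

*(b) With true Hessians and Lipschitz second derivatives, the convergence is Q-quadratic.*

*(c) With true Hessians and $C^2$ data, it is enough that $x_*$ be a limit point of $\{x_k\}$, provided that B3 holds along every subsequence converging to $x_*$.*

*Proof.* Lemma 6.2 gives (30) and B5. A generalized Hessian differs by $O(|\eta_k|)$ from an element of $\partial^2\ell_*(x_k)$, so it satisfies (16). Hence (a) follows from Lemma 4.3 and Theorem 6.1. In case (b), Lemma 4.3 gives $\varepsilon_k=O(e_k)$.

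For (c), let $E(y)=\ell_*(y)-\ell_*(x_*)+K|C(y)|^2$. Here $K$ exceeds the constants multiplying $|C|^2$ in (12) and (19), so that $E(y)\ge c_2|y-x_*|^2$ near $x_*$ in $\Omega$, for some $c_2>0$.

Consider any subsequence converging to $x_*$. Along it, $H_k\to\nabla^2\ell_*(x_*)$, the results of Section 4 apply, and all trial multipliers tend to $\lambda_*$. So (8) is $o(|s|^2)$ for wide radii. As in Lemma 5.1, a rejected wide radius then satisfies $\varphi=o(\delta^2)$, and therefore the next radius is also wide. Thus the accepted radius is wide. By (19) and (22),

$$E(x_k)-E(x_{k+1})\ge ce\min\{\delta_k,e\}-o(\min\{\delta_k,e\}^2)\ge0 .$$

Since the subsequence was arbitrary, there exist $k_0$ and a small $a>0$ such that $E(x_{k+1})\le E(x_k)$ and $e_{k+1}\le\Gamma e_k$ whenever $k\ge k_0$ and $e_k\le a$. Choose such a $k$ with $E(x_k)<c_2a^2$. By induction, all later iterates stay within distance $a$ of $x_*$, and $E$ is nonincreasing along them. As $x_*$ is a limit point, $E(x_k)\to0$. So $x_k\to x_*$. □

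The multipliers of the quadratic subproblem need not satisfy (30). Nevertheless, the loss that they can cause is limited.

**Theorem 6.4.** *Suppose that $f$ and $C$ have Lipschitz second derivatives and that Algorithm 3.1 generates $(x_k,\lambda_k)\to(x_*,\lambda_*)$. Assume B1, B3 and (15). For large $k$, let $H_k=\nabla^2\ell(x_k,\lambda_k)$, and let $\lambda^+-\lambda_k$ be a multiplier of the equality constraints of (5). Then the conclusions of Theorem 5.6 hold, and $\omega_k=|x_k-x_*|+|\lambda_k-\lambda_*|$ satisfies*

$$\omega_{k+1}\le O(\omega_k^{3/2}).$$

*Proof.* By Lemma 4.3, B2, B4 and B5 hold, with $\varepsilon_k=O(\omega_k)$ and $|\hat\eta_k|=O(\omega_ke_k)$. If the first radius is accepted, then $\omega_{k+1}=O(\omega_ke_k)$.

Suppose that it is rejected, and let $s$ be the accepted step. We have $\delta_k\ge ce$, and $p(x)+|C|=o(e)$ by (27). Move the variables with $\mu_i\ne0$ to their bounds, and correct the result by Lemma 4.1(a). This gives $s'\in S$ with $p(x+s')=0$ and $\|s'\|\le O(p(x)+|C|)\le\delta_k/2$.

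The optimality conditions of (5) are

$$-(\nabla\ell_*(x)+Hs+A^T\eta_{k+1}+\nu)\in N_\Omega(x+s),$$

where $\nu$ is an outer normal to the trust region at $s$. Multiply them by $s'-s$. Since $A(s'-s)=0$ and $\mu^T(s'-s)\le0$, we obtain

$$c\,\delta_k|\nu|\le\nu^T(s-s')\le(\nabla\ell_*(x)+Hs)^T(s'-s)\le O(e\delta_k).$$

So $|\nu|=O(e)$, and $|\eta_{k+1}|=O(e)$ by Lemma 4.1(b). Hence, with or without a rejection,

$$\omega_{k+1}\le O(e_k). \tag{32}$$

It remains to prove that $e_k=O(\omega_k^{3/2})$ at a rejection. Combining the two parts of (27) gives

$$e_k^2\le O(\omega_k^3+|\eta_k|^2\sigma_k). \tag{33}$$

If $k$ is a record, then $\sigma_k=O(\omega_k^2)$ by (26), and we are done. For the other iterations it suffices to show that $|\eta_k|^2/\theta_{k+1}^{min}\to0$, because the last term of (33) is then $o(e_k^2)$.

This is clear if there are finitely many records. Otherwise, let $i<k$ be the last record before $k$. By (32) and (29), $|\eta_k|=O(e_{k-1})=O(e_i)$. So $|\eta_k|^2/\theta_{k+1}^{min}=O(\sigma_i)\to0$. □

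## 7 The results are sharp

In this section the trust region is defined by the $\infty$-norm, the subproblems are solved exactly, and each iteration begins with $\delta=1\ge\delta_{min}$. The number $N\ge0$ is arbitrary, and $L_1$, $L_2$ are large. All variables have bounds $\pm2$, which are never active. Except in Proposition 7.4, a rejected radius is halved.

The first two examples are based on the following problem in the variables $x=(y,z,v)$:

$$\text{Minimize } (y^2+z^2)/2\ \text{ subject to }\ v-y^2/2=0 . \tag{34}$$

Its solution $x_*=0$ is regular, with $\lambda_*=0$. The Hessian $\nabla^2\ell_*(0)=\mathrm{diag}(1,1,0)$ is positive definite on the tangent space. Lemma 7.1 realizes the cancellation described in Section 2.

**Lemma 7.1.** *Let $\tau\le0.1$ be a power of $1/2$, and let $0<\alpha\le0.1$. Suppose that $x_k=(\tau,0,v)$, $C(x_k)=-\gamma<0$, and*

$$\lambda_k=\frac{\tau^2}{2\gamma}\le1,\qquad H_k=\mathrm{diag}(1-\alpha,1,0),\qquad \gamma^2\le\frac{\alpha\,\theta_k^{min}\tau^2}{100}.$$

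*Assume that $f$ and $C$ agree with (34) on the plane $z=0$, and have the same gradients as in (34) at $x_k$. Take $\lambda^+=0$, which is the estimate given by (5). Then all radii $\delta\ge\tau$ are rejected, and*

$$x_{k+1}=(\tau/2,0,0),\qquad \gamma^2/\tau^2\le\theta_k=\theta_{k+1}^{min}\le3\gamma^2/\tau^2 .$$

*Proof.* Since $\gamma\le\tau/10$, the linearized constraint is satisfied for all $\delta\ge\tau/2$. The step is

$$s_y=-\min\{\delta,\tau/(1-\alpha)\},\qquad s_z=0,\qquad s_v=\gamma+\tau s_y .$$

As $|s_v|<\delta$, the optimality condition for $s_v$ shows that (5) gives $\lambda^+=0$. Observe that $\lambda_kC=-\tau^2/2$ and $\ell(x_k,\lambda_k)=0$.

If $\delta\ge\tau$, then $P\ge\alpha\tau^2/2\ge\varphi$. So $\theta^{sup}=1$, $\theta\ge\theta_k^{min}$ and $Pred\ge50\gamma^2$. Since $f\ge0$ at the trial point, $Ared\le\gamma^2/2$. The step is rejected.

If $\delta=\tau/2$, the trial point is $(\tau/2,0,0)$ and $P=-(1-\alpha)\tau^2/8$. Hence

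$$\theta^{sup}=\frac{2\gamma^2}{4\gamma^2+(1-\alpha)\tau^2}\in\Big[\frac{\gamma^2}{\tau^2},\frac{3\gamma^2}{\tau^2}\Big].$$

This is smaller than $\theta_k^{min}$, so $\theta=\theta^{sup}$ and $Pred=\gamma^2/4$. By (8) and $\tau^2\le2\gamma$,

$$Pred-Ared\le\frac{\theta\alpha\tau^2}{8}+\frac{\tau^4}{128}\le\Big(\frac{3}{80}+\frac1{32}\Big)\gamma^2<0.9\,Pred .$$

The step is accepted. □

A perturbation of (34) whose derivatives of all orders vanish at the solution makes this situation recur indefinitely.

**Theorem 7.2.** *There exist a $C^\infty$ problem with $n=3$ and $m=1$, and a run of Algorithm 3.1 satisfying the hypotheses of Theorem 6.4, such that:*

*(a) The first radius is rejected at every third iteration, and $e_{k+1}/e_k\to1/2$ along those iterations.*

*(b) $\theta_k\to0$.*

*(c) $\limsup_k\omega_{k+1}/\omega_k^{q}=\infty$ for every $q>3/2$.*

*Proof.* Let $\tau_0=1/16$ and, for $j\ge1$, define

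$$t_j=\tau_{j-1}^{\,j+1},\quad \alpha_j=t_j^{2j},\quad \tau_j=\frac{\tau_{j-1}\alpha_j^{3/2}}8,\quad \gamma_j=\frac{\tau_j^2}{2\alpha_j},\quad \kappa_j=\gamma_j-\frac{\tau_j^2}2 .$$

Each $\tau_j$ is a power of $1/2$, and $0<\kappa_j<\gamma_j<\tau_j<\alpha_j\le\tau_{j-1}^4$. Let $\chi$ be a $C^\infty$ function supported in $(1/2,3/2)$ and equal to $1$ near $1$. Define

$$f=\frac{y^2+z^2}2-z\sum_{j\ge1}t_{j+1}\,\chi(2y/\tau_j)-\sum_{j\ge1}(\tau_jy+\alpha_jv)\,\chi(z/t_j),$$

$$C=v-\frac{y^2}2+\sum_{j\ge1}\kappa_j\,\chi(z/t_j).$$

In each sum the supports are disjoint, and the coefficients decay faster than every power of the widths of the supports. So $f$ and $C$ are $C^\infty$. The first sum vanishes with all its derivatives at $y=0$, and the other two do so at $z=0$. In particular, B1 and (15) hold at the origin.

We show by induction that the $j$-th group of three iterations starts at $(0,t_j,-\tau_{j-1}^2/8)$, with $\lambda=0$ and $\theta^{min}\ge\tau_{j-1}^2$. For $j=1$, this defines the starting point.

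*First iteration.* Here $\nabla f=(-\tau_j,t_j,-\alpha_j)$, $A=(0,0,1)$, $H=\mathrm{diag}(1,1,0)$ and $C=v+\kappa_j\le-\tau_{j-1}^2/16$. The first trial point is $(\tau_j,0,-\kappa_j)$, with $\lambda^+=\alpha_j$. At this point the constraint equals $-\gamma_j$ and the Lagrangian equals $0$.

We have $P=(\tau_j^2+t_j^2)/2-\alpha_jC>0$, so $\theta^{sup}\ge1/2$. The actual decrease of the Lagrangian is $t_j^2/2-\alpha_jv=P-\alpha_j\tau_j^2/2$. Therefore,

$$Pred-Ared\le\tau_j^2\le\tau_{j-1}^8,\qquad Pred\ge\varphi/2\ge\tau_{j-1}^4/1024 .$$

The step is accepted.

*Second iteration.* The true Hessian is $\mathrm{diag}(1-\alpha_j,1,0)$, and $\gamma_j^2=\alpha_j\tau_{j-1}^2\tau_j^2/256$. So Lemma 7.1 applies with $\alpha=\alpha_j$. The first radius is rejected, and the new point is $(\tau_j/2,0,0)$, with $\lambda=0$ and $\theta^{min}\ge\gamma_j^2/\tau_j^2\ge\tau_j^2$.

*Third iteration.* Now $\nabla f=(\tau_j/2,-t_{j+1},0)$, $A=(-\tau_j/2,0,1)$, $H=\mathrm{diag}(1,1,0)$ and $C=-\tau_j^2/8$. The first trial point is $(0,t_{j+1},-\tau_j^2/8)$, with $\lambda^+=0$.

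Since $P=\tau_j^2/8+t_{j+1}^2/2\ge\varphi$, we have $\theta\ge\theta^{min}\ge\tau_j^2$. Thus $Pred\le\theta P+\tau_j^4/128\le\theta\tau_j^2$. The infeasibility does not increase, so

$$Ared\ge\theta\big(\tau_j^2/8-t_{j+1}^2/2-\alpha_{j+1}\tau_j^2/8\big)\ge\theta\tau_j^2/10 .$$

The step is accepted, which completes the induction.

Clearly $(x_k,\lambda_k)\to0$, and B3 holds by the remark that follows it. At the second iteration of group $j$,

$$e_k/\tau_j\to1,\qquad \omega_k/\alpha_j\to1,\qquad \omega_{k+1}=e_{k+1}=\tau_j/2=\alpha_j^{3/2+o(1)} .$$

This proves (a) and (c). At the same iterations $\theta_k\le3\gamma_j^2/\tau_j^2\to0$. Since $\theta_k\le(1+N)\theta_k^{min}$ for all $k$, (b) follows. □

The next theorem shows that (30) cannot be weakened in Theorem 6.1, even for quadratic data.

**Theorem 7.3.** *Let $\rho$ be a positive function with $\rho(t)/t\to\infty$ as $t\to0^+$. There is a run of Algorithm 3.1 on (34) that converges to $x_*$ and satisfies B1–B5, with*

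$$H_k\to\nabla^2\ell_*(x_*),\qquad |\lambda_k-\lambda_*|\le\rho(e_k),$$

*in which the first radius is rejected infinitely often and the convergence is not Q-superlinear.*

*Proof.* Again the iterations come in groups of three. Group $j$ starts at a point $(b,0,0)$, with $\lambda=0$ and $\theta^{min}\ge b^2$. Initially $b=1/4$.

Put $\alpha=1/(10j)$ and $R=10/(b\sqrt\alpha)$. For small $t>0$, let $\tau$ be the power of $1/2$ in $[Rt^2,2Rt^2)$. Take $t$ so small that $t\le b/(4j)$ and $\tau\le t/(4j)$. Then

$$\gamma\equiv(t-\tau)^2/2\in[t^2/4,t^2/2],\qquad \bar\lambda\equiv\tau^2/(2\gamma)\le4R\tau .$$

The point $\bar x=(\tau,0,\tau^2/2-\gamma)$ satisfies $|\bar x|\ge\tau$ and tends to $0$ with $t$. So, reducing $t$, we also have $\bar\lambda\le\min\{1/j,\rho(|\bar x|)\}$.

From a point with $y=y_0$, $z=0$ and $\lambda=0$, the matrix $H=\mathrm{diag}(y_0/(y_0-y_1),1,0)$ produces a first trial point with $y=y_1\in(0,y_0)$ and constraint value $-(y_0-y_1)^2/2$. Here $P=y_0(y_0-y_1)/2>0$, so $\theta^{sup}\ge1/2$, and $f$ decreases by at least $P$. If $\lambda^+\ge0$, (8) gives $Pred-Ared\le y_0^4/8$.

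Use such a step from $y=b$ to $y=t$, with $\lambda^+=0$. It is accepted, because $Pred\ge\theta P\ge3b^4/8$. Use another from $y=t$ to $y=\tau$, with $\lambda^+=\bar\lambda$. It is accepted, because $Pred\ge\varphi/2=(b-t)^4/16\ge t^4$.

The iterate is now $\bar x$, and still $\theta^{min}\ge b^2$. Since $\gamma\le\tau/R$, Lemma 7.1 applies with $H=\mathrm{diag}(1-\alpha,1,0)$. The first radius is rejected, and the next group starts at $(\tau/2,0,0)$ with $\theta^{min}\ge\gamma^2/\tau^2\ge(\tau/2)^2$.

By construction, $x_k\to0$, all multiplier estimates tend to $0$, and $H_k\to\mathrm{diag}(1,1,0)$. So B1–B5 hold, by the remark after B3 and Lemma 4.3. Along the rejections, $e_{k+1}/e_k\to1/2$. □

For SQP without globalization, superlinear convergence only requires the projection of (16) on the tangent space [1]. This is not enough for Algorithm 3.1, so the second inequality in (14) cannot be omitted.

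**Proposition 7.4.** *Consider the minimization of $(z^2+27v^2)/2$ subject to $v=0$. Let $H_k=I$, which agrees with the true Hessian on the tangent space. Use the least-squares multipliers $\Lambda(z,v)=-27v$, and divide rejected radii by $3$. If $x_0=(0,0.4)$, then the first trial point of every iteration is the solution. It is always rejected, and $x_k=3^{-k}x_0$.*

*Proof.* At $(0,v)$ the trial step is $(0,-tv)$, with $t=\min\{1,0.8\delta/v\}$. Put $\Delta=M(0)-M(s)=t(2-t)v^2/2$. Direct calculation gives

$$\frac{Ared}{\Delta}=1-28\theta,\qquad \frac{Pred}{\Delta}=1-\theta-\theta\,\frac{t+54(1-t)}{2-t}.$$

Suppose that $v=0.4\cdot3^{-k}$ and $\theta_k^{min}\ge1/30$. For $\delta\ge3^{-k}$ we have $t=1$, $\theta^{sup}=1/4$ and $\theta\ge1/30$. So $1-28\theta<0.1(1-2\theta)$, and the step is rejected.

For $\delta=3^{-k-1}$ we have $t=2/3$ and $\theta=\theta^{sup}=1/30$. Then $Ared/Pred=2/15$, and the step is accepted. The result follows by induction. □

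## 8 Final remarks

In the global theory of [10], bounded multiplier estimates are enough. Under the local assumptions of this paper, two further levels of accuracy appear. Convergence of the estimates to $\lambda_*$ gives two-step superlinear convergence, because the penalty parameter, even when it vanishes, remains much larger than the squared error. An error proportional to the primal error removes the Maratos effect altogether, and no weaker bound in terms of the primal error does so in general. No correction steps or changes to the penalty rule are needed, and the conclusions hold for every degree of nonmonotonicity $N$.

For implementations, the results favor the estimate (31), evaluated at the trial point, over the multipliers of the subproblem. Its price is a least-squares problem and the evaluation of first derivatives at trial points that may be rejected.

Some limitations should be noted. Assumption B3 requires exact solution of the subproblems, and condition (16) is assumed rather than derived for a particular quasi-Newton formula. The examples use specific starting points and radius rules, so they determine what can be guaranteed but not how often rejections occur in practice. It remains open whether the behavior in Theorem 7.2 can occur for an analytic problem from an open set of starting points.
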